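\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\SDet}{\operatorname{SDet}}
\newcommand{\T}{{\rm T}}
\newcommand{\nB}{n_{\rm B}}
\newcommand{\nF}{n_{\rm F}}
\newcommand{\C}{{\mathbb C}}

\begin{document}

\title{The Color-Flavor Transformation for Arbitrary Compact
       Gauge Groups and Arbitrary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The color-flavor transformation turns a Haar integral over ${\rm U}(N)$,
${\rm O}(N)$ or ${\rm Sp}(N)$ into an integral over mesons. It is extended
here to every finite measure on these groups, and hence to every compact
gauge group in every finite-dimensional representation, with any number of
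bosonic and fermionic flavors. The meson integrand acquires one
non-Gaussian factor, given explicitly by the Fourier coefficients of the
measure. For fermions the meson integral is the usual one for all $N$.
With bosons it is, in general, continued analytically in the exponent of
its weight; a second version, with a larger exponent, converges
absolutely. The factor of the first version is evaluated for
${\rm SU}(N)$, ${\rm SO}(N)$, ${\rm G}_2$ and ${\rm Spin}(7)$, and the
transformation is applied to gauge theory on a finite lattice at any
coupling.
\end{abstract}

\section{Introduction}

Zirnbauer's color-flavor transformation \cite{z96,z98} exchanges the
integral over a link variable of a gauge theory, or of a random network,
for an integral over a meson field that couples only to color singlets.
Its proof computes the projector onto the singlets in two ways, and this
ties it to two assumptions. The link variable has to be Haar distributed,
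since otherwise its average is not a projector. And the gauge group has to
be ${\rm U}(N)$, ${\rm O}(N)$ or ${\rm Sp}(N)$ in the vector
representation, so that all singlets are made of pairs. The purpose of
this paper is to remove both assumptions.

Some steps have been taken before. The uniform measures on the classical
compact symmetric spaces reduce to Haar measure by a doubling of flavors
\cite{z96,z98}. For ${\rm SU}(N)$ with fermions, Budczies et al.\
\cite{bnsz} and Schlittgen and Wettig \cite{sw} found that the meson
integrand must be multiplied by a sum of baryon terms. Wei and Wettig
\cite{ww} treated ${\rm SU}(N)$ with at most $N$ bosonic flavors. For more
bosons their integrals diverge, and they left the mixed case open. Bosons
are delicate even for ${\rm U}(N)$: Fyodorov and Khoruzhenko \cite{fk}
raised the admissible number of flavors from $N/2$ to $N$, while the
supersymmetric formula in its standard form holds for large $N$ but fails
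for $N=1$ \cite{z21}. The question of going beyond infinite gauge coupling
is raised in \cite{z98,sw}, and the usual remedy is to induce a gauge
action by auxiliary flavors \cite{bz}. I know of no transformation for an
exceptional group or for a general measure, although moments of Haar
measure have been studied for all compact Lie groups \cite{dm}.

The result below says that the shape of the ${\rm SU}(N)$ formula is
universal. For any measure on a classical group, the meson integrand is
multiplied by a factor obtained from a simple rule. One expands the
measure in irreducible representations, realized on traceless tensors,
replaces the group element by a matrix bilinear in the sources, and
divides each term by a product over the boxes of its Young diagram. For
fermions this gives an ordinary integral for every $N$. With bosons it
holds for every $N$ after analytic continuation in the exponent of the
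meson weight, and the continuation can be avoided by embedding the group
in a larger one.

The Haar formula is used as an input, and several other ingredients have a
history. The bilinear matrix is that of \cite{bnsz,sw}. For bosons, the
Fourier coefficients to be computed are the operator-valued Bessel
functions of Gross and Kunze \cite{gk}. The role of traceless tensors
comes from the theory of dual pairs \cite{kv,howe}, and differential
operators built from them are familiar for Siegel modular forms
\cite{ibu}. The continuation in the exponent is the one that leads from
the holomorphic discrete series to the Wallach points (see \cite{au}), and
Lemma~\ref{rational} belongs to Weingarten calculus (see \cite{cm}). The
new step is Lemma~\ref{color}, which produces every Fourier coefficient by
differentiating the Haar integral with respect to the sources.

\section{Color-Flavor Transformation}

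One color and one fermionic flavor already show what happens. For a {\it
fixed} complex number $u$ of modulus one,
\begin{multline*}
  \exp\left(u\,\bar\psi_1\psi_0+\bar u\,\bar\psi_0\psi_1\right)
  =\frac{2}{\pi}\int_\C\frac{{\rm d}^2z}{(1+|z|^2)^3}\,
  \exp\left(z\,\bar\psi_1\psi_1-\bar z\,\bar\psi_0\psi_0\right)\\
  \times\Big(1+\tfrac12(1+|z|^2)
  \left(u\,\bar\psi_1\psi_0+\bar u\,\bar\psi_0\psi_1\right)\Big)\;.
\end{multline*}
To check this, expand in the Grassmann variables and use that the weight
has mass one and gives $|z|^2$ the mean value one. A uniform average over
$u$ reduces the last factor to unity, and any other average replaces $u$
and $\bar u$ in it by their means. To state the general formula, I need
some notation.

\medskip\noindent{\bf Color.}
The group $G_N$ acts on a space $V_N$ and preserves a bilinear form
$\omega$. There are three types, each with its number $\epsilon$.
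\begin{itemize}
\item[BD:] $G_N={\rm O}(N)$, $V_N=\C^N$, $\omega=1$, and $\epsilon=1$.
\item[C:] $G_N={\rm Sp}(N)\subset{\rm U}(N)$, $V_N=\C^N$, $\omega$ is a
  direct sum of blocks
  $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and
  $\epsilon=-1$. Here all numbers of colors are even.
\item[A:] $G_N={\rm U}(N)$ acts on $V_N=\C^N\oplus\C^N$ by
  $g={\rm diag}(U,\bar U)$,
  $\omega=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and
  $\epsilon=0$. The two blocks are denoted by $+$ and $-$. All matrices
  with color indices, other than $\omega$, are understood to be block
  diagonal.
\end{itemize}
In each case $\omega$ is real orthogonal and $\bar g=\omega g\omega^\T$.
For $L\ge N$ we have the obvious inclusions $V_N\subset V_L$ and
$G_N\subset G_L$, and $g_{[N]}$ is the submatrix of $g\in G_L$ whose
indices lie in $V_N$. Haar measures have mass one, and repeated indices
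are summed.

\medskip\noindent{\bf Flavor.}
The sources $\bar\psi^i_\mu$ and $\psi^i_\mu$ are independent variables,
with $i$ an index of $V_N$. They commute for $\nB$ values of $\mu$
($|\mu|=0$) and anticommute for $\nF$ values ($|\mu|=1$), where
$\nB+\nF\ge1$. Put
\[
  n=\nB-\nF\;,\qquad \sigma={\rm diag}\big((-1)^{|\mu|}\big)\;,\qquad
  A_{ij}=\bar\psi^i_\mu\psi^j_\mu\;,\qquad \bar\psi g\psi=A_{ij}g_{ij}\;.
\]
The mesons are square supermatrices $Z,\tilde Z$ in flavor space. In types
BD and C they obey
$Z_{\mu\mu'}=\epsilon(-1)^{|\mu||\mu'|+|\mu|+|\mu'|}Z_{\mu'\mu}$ and
$\tilde Z_{\mu\mu'}=\epsilon(-1)^{|\mu||\mu'|}\tilde Z_{\mu'\mu}$, and we
set
\[
  S=\tfrac12\,\omega_{ij}\big(\bar\psi^iZ\bar\psi^j
    +\psi^j\sigma\tilde Z\psi^i\big)\;,\qquad
  M_{ij}=\bar\psi^i(1-Z\tilde Z)\psi^j\;.
\]
In type A we set
$S=\bar\psi^i_+Z\bar\psi^i_-+\psi^i_-\sigma\tilde Z\psi^i_+$ and
$M={\rm diag}(M_+,M_-)$, with
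\[
  (M_+)_{ij}=\bar\psi^i_+(1-Z\tilde Z)\psi^j_+\;,\qquad
  (M_-)_{ij}=\psi^j_-\sigma(1-\tilde ZZ)\bar\psi^i_-\;.
\]
The meson average with parameter $L$ is
\[
  \langle\Phi\rangle_L={\rm const}\times\int D(Z,\tilde Z)\,
  \SDet(1-\tilde ZZ)^{\kappa}\;\Phi\;,\qquad \langle1\rangle_L=1\;,
\]
where $\kappa=L-2n$ in type A and $\kappa=L/2-n-\epsilon$ otherwise. Here
$D(Z,\tilde Z)$ is the flat Berezin measure, and the domain is given by
$\tilde Z_{\rm FF}=-Z_{\rm FF}^\dagger$,
$\tilde Z_{\rm BB}=Z_{\rm BB}^\dagger$ and
$1-Z_{\rm BB}^\dagger Z_{\rm BB}>0$. Unless more is said, identities are
between power series in the sources, and integrals are taken coefficient
by coefficient.

Call $L$ {\it stable} if, for sources with $L$ colors, the meson integrals
converge and
\begin{equation}\label{haar}
  \int_{G_L}dg\;e^{\bar\psi g\psi}=\big\langle e^S\big\rangle_L\;.
\end{equation}
The known color-flavor transformation \cite{z96,z98,z21} states that, for
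given $\nB$ and $\nF$, {\it every sufficiently large $L$ is stable}. If
$\nB=0$ then every $L$ is stable, and if $\nF=0$ then every
$L\ge2\nB+\epsilon$ is. (In type A, the variables $\psi_-$ and
$\bar\psi_-$ of \cite{z96} are our $\bar\psi_-$ and $\sigma\psi_-$.)

\medskip\noindent{\bf Traceless tensors.}
A {\it label} of $G_N$ is a partition $\lambda$ whose first two columns
have together at most $N$ boxes (type BD), a partition with at most $N/2$
rows (type C), or a pair $\lambda=(\lambda^+,\lambda^-)$ of partitions
with together at most $N$ rows (type A). Let $k=|\lambda|$ be the number
of boxes. Consider the tensors in $V_N^{\otimes k}$ which lie in the
$\lambda$-isotypic component of the permutation group $S_k$ and whose
contractions with $\omega$ all vanish. In type A the first $|\lambda^+|$
indices are taken in the block $+$, the others in the block $-$, and $S_k$
is replaced by $S_{|\lambda^+|}\times S_{|\lambda^-|}$. Choose an
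irreducible $G_N$-subspace $V_\lambda$ of these tensors, with dimension
$d_\lambda$ and orthogonal projector $\Pi_\lambda$. By Weyl's construction
\cite{weyl,koike}, the $V_\lambda$ are a complete list of inequivalent
irreducible representations of $G_N$. The formula
\[
  \rho_\lambda(X)=\Pi_\lambda X^{\otimes k}\big|_{V_\lambda}
\]
extends the representation matrices to all matrices $X$ with commuting
entries. Finally, put
\[
  (x)_\lambda=\prod_{(r,s)\in\lambda}(x+s-r)\;,
\]
where $r$ is the row and $s$ the column of a box. In type A the product
runs over both diagrams.

Let now $\nu$ be a finite complex Borel measure on $G_N$. Its {\it hadron
factor} is
\begin{equation}\label{chi}
  \chi^N_\nu(x;M)=\sum_\lambda\frac{d_\lambda}{(x)_\lambda}\,
  \Tr\big(\hat\nu_\lambda\,\rho_\lambda(M^\T)\big)\;,\qquad
  \hat\nu_\lambda=\int d\nu(h)\,\rho_\lambda(h)\;.
\end{equation}
The sum is over the labels of $G_N$, omitting those for which
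$\rho_\lambda(M^\T)$ vanishes identically. A term has degree $2|\lambda|$
in the sources, so only finitely many terms contribute to a given
monomial.

\begin{theorem}
Let the type, $N$, $\nB$, $\nF$ and $\nu$ be arbitrary, and write
$x_L=L-\epsilon-n$.
\begin{enumerate}
\item[(a)] One has
\begin{equation}\label{main}
  \int_{G_N}d\nu(h)\;e^{\bar\psi h\psi}
  =\Big\langle e^S\,\chi^N_\nu(x_L;M)\Big\rangle_L\;\Big|_{L=N}
\end{equation}
in the following sense: each coefficient of the meson average is, for
large $L$, a rational function of $L$; this function is regular at $L=N$
and is evaluated there.
\item[(b)] If $N$ is stable and no denominator in $\chi^N_\nu(x_N;M)$
vanishes, one may put $L=N$ under the integral sign. This is the case for
every $N$ if $\nB=0$, and for $N\ge2\nB+\epsilon$ if $\nF=0$.
\item[(c)] There is an $L_0$, independent of $\nu$, such that for every
$L\ge L_0$
\begin{equation}\label{padded}
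  \int_{G_N}d\nu(h)\;e^{\bar\psi h\psi}
  =\Big\langle e^S\,\chi^L_\nu(x_L;M\oplus0)\Big\rangle_L\;,
\end{equation}
where on the right $\nu$ is regarded as a measure on $G_L$. Here the
hadron factor is an entire function of $M$, the meson integral converges
absolutely, and equality holds for all values of the commuting sources.
\end{enumerate}
\end{theorem}

For Haar measure on $G_N$ we have $\chi^N_\nu=1$, and (\ref{main}) returns
to (\ref{haar}). Other choices of $\nu$ give the following variants.

\begin{enumerate}
\item Let $H$ be any compact group, connected or not, acting unitarily on
  $\C^N$. Push its Haar measure forward to ${\rm U}(N)$, or to
  ${\rm O}(N)$ or ${\rm Sp}(N)$ if the representation is real or
  quaternionic. Then $\hat\nu_\lambda$ projects onto the $H$-invariant
  subspace $V_\lambda^H$, and the hadron factor is
  \begin{equation}\label{group}
    \chi_H=\sum_\lambda\frac{d_\lambda}{(x)_\lambda}\sum_t
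    \big\langle t,(M^\T)^{\otimes|\lambda|}\,t\big\rangle\;,
  \end{equation}
  with $t$ running through an orthonormal basis of $V_\lambda^H$. In each
  term the colors of the $\bar\psi$'s are contracted with $t$ and those of
  the $\psi$'s with $\bar t$. Thus the integrand contains only
  $H$-singlets: mesons in the exponent, and one baryon multiplet for each
  invariant traceless tensor.
\item If $\nu$ is invariant under conjugation, each $\hat\nu_\lambda$ is a
  scalar. For the heat kernel at time $\tau$ it is $e^{-\tau c_\lambda}$,
  with $c_\lambda$ the Casimir eigenvalue. This covers link disorder of
  any strength.
\item If $\nu$ is a point mass, the theorem represents
  $e^{\bar\psi h\psi}$ for a single matrix $h$, as in the opening example.
  This version can be multiplied over many links and then averaged with a
  weight that couples them; see Section~\ref{coupling}.
\end{enumerate}

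The hadron factor is not Gaussian and does not split into a product over
colors. Some factor is unavoidable, since $e^S$ is invariant under
separate $G_N$-rotations of $\psi$ and $\bar\psi$, and the left-hand side
of (\ref{main}) in general is not.

\section{Proof}

The idea is to apply one differential operator to both sides of
(\ref{haar}). With left derivatives, and all indices in $V_N$, define the
even operators
\[
  D_{ij}=A_{ij}-\bar\nabla^i_\mu\nabla^j_\mu\;,\qquad
  \bar\nabla^i_\mu=\omega_{ia}\frac{\partial}{\partial\bar\psi^a_\mu}\;,
  \qquad
  \nabla^j_\mu=\omega_{jb}\frac{\partial}{\partial\psi^b_\mu}\;.
\]
Fix a label $\lambda$ of $G_N$ with $k$ boxes and two tensors
$t,t'\in V_\lambda$, and put
\[
  f(X)=\big\langle t',\rho_\lambda(X^\T)\,t\big\rangle
  =t_{i_1\ldots i_k}\,\overline{t'_{j_1\ldots j_k}}\;
  X_{i_kj_k}\cdots X_{i_1j_1}\;.
\]
The operator $f(D)$ is defined by the last expression, in the order shown.
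In type A the indices $i_p,j_p$ stay in the block that belongs to the
position $p$.

Call an array with indices $i_1,j_1,i_2,j_2,\ldots$ {\it negligible} if it
is a sum of terms, each of which is $\omega_{i_pi_q}$ or $\omega_{j_pj_q}$
($p\ne q$) times an array that does not depend on these two indices.
Because $t$ and $t'$ are traceless and $\omega$ is real, negligible arrays
vanish on contraction with $t$ and $\overline{t'}$.

\begin{lemma}\label{flavor}
$f(D)\,e^S=f(M)\,e^S$.
\end{lemma}

\begin{proof}
We have $\bar\nabla^i_\mu S=(\bar\psi^iZ\sigma)_\mu$ and
$\nabla^j_\mu S=(\sigma\tilde Z\psi^j)_\mu$, except in the block $-$ of
type A, where the two derivatives are $(Z\bar\psi^i_-)_\mu$ and
$(\psi^j_-\sigma\tilde Z\sigma)_\mu$. No term of $S$ contains both $\psi$
and $\bar\psi$. Hence, in all cases,
\[
  D_{ij}\,e^S=\big(A_{ij}-(\bar\nabla^i_\mu S)(\nabla^j_\mu S)\big)e^S
  =M_{ij}\,e^S\;.
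\]
Now apply $D_{i_qj_q}$ to $e^S\prod_{p<q}M_{i_pj_p}$. The result is
$e^S\prod_{p\le q}M_{i_pj_p}$, plus terms in which a derivative falls on
some $M_{i_pj_p}$. That entry is bilinear in $\bar\psi^{i_p}$ and
$\psi^{j_p}$, so the derivative produces $\omega_{i_qi_p}$ or
$\omega_{j_qj_p}$, and these terms are negligible. They remain so when
further $D$'s act. The lemma follows by induction on $q$.
\end{proof}

\begin{lemma}\label{color}
For every $L\ge N$, with the sources outside $V_N$ set to zero,
\[
  f(D)\int_{G_L}dg\;e^{\bar\psi g\psi}
  =(x_L)_\lambda\int_{G_L}dg\;f(\bar g_{[N]})\,e^{\bar\psi g\psi}\;.
\]
\end{lemma}

\begin{proof}
For indices $c,j$ of $V_L$ in the same block, the matrix $X^{cj}$ with
entries
\[
  X^{cj}_{ab}=\delta_{ac}\delta_{bj}-\omega_{ja}\omega_{cb}
\]
lies in the complexified Lie algebra of $G_L$. Let $R_{cj}$ be the
corresponding left-invariant vector field. Since $\bar g=(g^{-1})^\T$, it
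acts by $R_{cj}\,g=gX^{cj}$ and $R_{cj}\,\bar g=-\bar g(X^{cj})^\T$. Put
$\xi_{ij}=\bar g_{ic}R_{cj}$, where $c$ runs over the $L$ indices in the
block of $j$. From $\bar gg^\T=1$, $\bar g\omega=\omega g$ and
$\bar g\omega\bar g^\T=\omega$ we get
\begin{align}
  \xi_{ij}\,g_{ab}&=\delta_{ia}\delta_{jb}
     -(g\omega^\T)_{aj}(\omega g)_{ib}\;,\label{xi1}\\
  \xi_{ij}\,\bar g_{ab}&=\omega_{ia}\omega_{jb}
     -\bar g_{ib}\,\bar g_{aj}\;.\label{xi2}
\end{align}
With the same range of $c$ one has
$\omega_{jc}\omega_{cb}=\epsilon\,\delta_{jb}$, and therefore
$R_{cj}\,\bar g_{ic}=-(L-\epsilon)\bar g_{ij}$. The Haar integral of
$R_{cj}F$ vanishes for every smooth $F$, so
\begin{equation}\label{parts}
  \int_{G_L}dg\;\xi_{ij}F=(L-\epsilon)\int_{G_L}dg\;\bar g_{ij}F\;.
\end{equation}

Write $E=e^{\bar\psi g\psi}$. Differentiating once gives
$\nabla^j_\mu E=(-1)^{|\mu|}\bar\psi^a_\mu(g\omega^\T)_{aj}E$.
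Differentiating again, and using $\sum_\mu(-1)^{|\mu|}=n$, gives
\[
  \bar\nabla^i_\mu\nabla^j_\mu E
  =\big(n\,\bar g_{ij}+A_{ab}(g\omega^\T)_{aj}(\omega g)_{ib}\big)E\;.
\]
By (\ref{xi1}) this says that $D_{ij}E=(\xi_{ij}-n\bar g_{ij})E$. Applying
(\ref{parts}) to $FE$, where $F$ is a polynomial in $g$, we obtain
\[
  D_{ij}\int dg\;F\,E=\int dg\;(T_{ij}F)\,E\;,\qquad
  T_{ij}=x_L\,\bar g_{ij}-\xi_{ij}\;.
\]

It remains to compute $T_{i_kj_k}\cdots T_{i_1j_1}1$. Let $\tau_{pq}$
exchange the indices $i_p$ and $i_q$ of an array, and let
$J_q=\sum_{p<q}\tau_{pq}$. In type A only positions $p$ in the block of
$q$ are included, since for the others the last term of (\ref{xi2}) is
zero. By (\ref{xi2}),
\[
  T_{i_qj_q}\prod_{p<q}\bar g_{i_pj_p}
  =(x_L+J_q)\prod_{p\le q}\bar g_{i_pj_p}+\mbox{negligible}\;.
\]
The operator $T_{i_qj_q}$ commutes with permutations of
$i_1,\ldots,i_{q-1}$, and both preserve negligibility. By induction,
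\[
  T_{i_kj_k}\cdots T_{i_1j_1}1
  =(x_L+J_1)\cdots(x_L+J_k)\prod_{p\le k}\bar g_{i_pj_p}
  +\mbox{negligible}\;.
\]
By a theorem of Jucys \cite{jucys}, a symmetric polynomial in
$J_1,\ldots,J_k$ is central in the group algebra of $S_k$, and acts on the
isotypic component $\lambda$ by its value at the numbers $s-r$, for
$(r,s)\in\lambda$. In type A this applies to each block. Central elements
are unchanged under inversion of permutations, so in the contraction we
may let the product act on $t$. There it gives $(x_L)_\lambda$.
\end{proof}

\begin{lemma}\label{rational}
Let $P$ be a polynomial in the entries of $\bar g_{[N]}$. There is a
rational function of $L$ which is regular and equal to $\int_{G_L}dg\,P$
at every number of colors $L\ge N$.
\end{lemma}

\begin{proof}
Use induction on the degree $k$, the case $k=0$ being trivial. Let $m$ be
the array of moments $\int dg\prod_{p\le k}\bar g_{i_pj_p}$ with indices
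in $V_N$, the block of each position being fixed. Apply (\ref{parts}) with
$(i,j)=(i_q,j_q)$ and $F=\prod_{p\ne q}\bar g_{i_pj_p}$, use (\ref{xi2}),
and sum over $q$. This expresses
\[
  \Big(k(L-\epsilon)+2\sum_qJ_q\Big)\,m
\]
as a linear combination of moments of degree $k-2$, with coefficients
independent of $L$. (For $k=1$ the combination is zero.)

Decompose $m$ into isotypic components under permutations of the $i_p$.
Only diagrams with at most $N$ rows occur. On each component the operator
in parentheses is the scalar $\sum_{(r,s)}(L-\epsilon+2s-2r)$. If column
$s$ has height $\ell$, it contributes
\[
  \ell\,\big((L-\ell)+(2s-1-\epsilon)\big)\ge0
\]
to this sum. The scalar is therefore positive for all $L\ge N$, unless the
type is BD and the diagram is a single column of height $N$. That
component of $m$ is a multiple of $\int dg\,\Det g_{[N]}$, which is zero
for all $L\ge N$, as one sees by changing the sign of the first row of
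$g$. For all other components we can divide by the scalar.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $L\ge N$ be stable. In (\ref{haar}), set the sources outside $V_N$ to
zero and apply $f(D)$. Each coefficient of $f(D)e^S$ is a finite linear
combination of coefficients of $e^S$, so it is integrable and $f(D)$ may
be taken under the meson integral. Since $t$ and $t'$ are arbitrary,
Lemmas \ref{flavor} and \ref{color} give
\begin{equation}\label{modes}
  \big\langle e^S\rho_\lambda(M^\T)\big\rangle_L
  =(x_L)_\lambda\int_{G_L}dg\;
  \rho_\lambda\big(g_{[N]}^\dagger\big)\,e^{\bar\psi g\psi}\;.
\end{equation}

(a) The diagrams have at most $N$ rows, so $(x_L)_\lambda>0$ as soon as
$x_L\ge N$. Divide (\ref{modes}) by this number. By Lemma~\ref{rational},
each coefficient of the quotient is a rational function of $L$, regular at
$L=N$, and
\begin{equation}\label{fourier}
  F_\lambda:=\int_{G_N}dg\;\rho_\lambda(g^{-1})\,e^{\bar\psi g\psi}
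  =\frac{\langle e^S\rho_\lambda(M^\T)\rangle_L}{(x_L)_\lambda}\,
  \bigg|_{L=N}\;.
\end{equation}
Each coefficient of $e^{\bar\psi h\psi}$ is a polynomial in $h\in G_N$,
and so has a finite Peter-Weyl expansion. Thus
\begin{equation}\label{pw}
  e^{\bar\psi h\psi}=\sum_\lambda d_\lambda
  \Tr\big(\rho_\lambda(h)F_\lambda\big)\;.
\end{equation}
Integration against $\nu$ gives (\ref{main}).

(b) If $\rho_\lambda(M^\T)$ vanishes identically, then $F_\lambda=0$ by
(\ref{fourier}). For the other labels use (\ref{modes}) with $L=N$, and
insert the result into (\ref{pw}). If $\nB=0$, then
$x_N=N-\epsilon+\nF\ge N$ and all denominators are positive. If $\nF=0$,
each block of $M$ has rank at most $\nB$, so only diagrams with at most
$\nB$ rows remain. Their denominators are positive when $x_N\ge\nB$, that
is, when $N\ge2\nB+\epsilon$.

(c) Let $L\ge N$ be stable with $x_L\ge N$. Write down (\ref{modes}),
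(\ref{fourier}) and (\ref{pw}) for the group $G_L$ and its labels, and
then set the sources outside $V_N$ to zero. The matrix $M$ becomes
$M\oplus0$, whose tensor powers annihilate every symmetry type with more
than $N$ rows. For such labels $F_\lambda=0$ by (\ref{fourier}). For the
others $(x_L)_\lambda>0$, and we can divide in (\ref{modes}). This proves
(\ref{padded}) as an identity of power series.

We turn to convergence. For a remaining label with $k$ boxes,
$x_L+s-r\ge s$. Hence $(x_L)_\lambda$ is at least the product of the
factorials of the row lengths, which is at least $k!/(2N)^k$. Moreover
$d_\lambda\le(2L)^k$ and
$|\Tr(\hat\nu_\lambda\rho_\lambda(X))|\le d_\lambda\|\nu\|\,\|X\|^k$, and
the number of these labels grows polynomially in $k$. So the hadron factor
is entire.

Now expand the integrand in all Grassmann variables. In $S$ and $M$, every
entry of $Z_{\rm FF}$ or $\tilde Z_{\rm FF}$ is accompanied by a fermionic
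source of its own. The coefficients of $e^S\chi^L_\nu$ are therefore
polynomials of degree at most $4N\nF$ in these entries. They are entire in
the commuting sources and in $Z_{\rm BB},\tilde Z_{\rm BB}$, and the
latter range over a bounded set. For the weight, write
$1-\tilde ZZ=Y_0+Y_1$ with
\[
  Y_0={\rm diag}\big(1-Z_{\rm BB}^\dagger Z_{\rm BB}\,,\;
  1+Z_{\rm FF}^\dagger Z_{\rm FF}\big)\;.
\]
The entries of $Y_1$ are nilpotent and at most linear in the FF variables.
The expansion of $\SDet(1+Y_0^{-1}Y_1)^\kappa$ ends at order $c$, the
number of odd meson variables. So the coefficients of the weight are
bounded by a constant times
\[
  \Det(1-Z_{\rm BB}^\dagger Z_{\rm BB})^{\kappa-c}\,
  (1+\|Z_{\rm FF}\|)^{c-2\kappa}\;.
\]
Neither $c$ nor $4N\nF$ depends on $L$ or $\nu$. For large $L$ the
integral thus converges absolutely, locally uniformly in the commuting
sources. It defines an entire function of them, whose Taylor coefficients
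can be computed under the integral sign. The left-hand side of
(\ref{padded}) is entire too, and has the same coefficients.
\end{proof}

\section{Application to Gauge Groups with Baryons}

The hadron factor (\ref{group}) can be written out whenever the invariant
traceless tensors are known. The formulas of this section are to be
inserted into (\ref{main}) with $x=x_L$. For fermions they are finite
sums, and one simply puts $L=N$. With bosons they hold in the sense of
part (a).

\medskip\noindent{\bf Special groups.}
The irreducible representations of ${\rm U}(N)$ with an
${\rm SU}(N)$-invariant vector are the powers of the determinant. Their
labels consist of one rectangle $(Q^N)$, with $N$ rows of length $Q$, and
one empty diagram. For ${\rm SO}(N)\subset{\rm O}(N)$ only the trivial
representation and the determinant occur. Hence, for all $N$, $\nB$ and
$\nF$,
\begin{equation}\label{special}
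  \chi_{{\rm SU}(N)}=1+\sum_{Q\ge1}
  \frac{(\Det M_+)^Q+(\Det M_-)^Q}{(x)_{(Q^N)}}\;,\qquad
  \chi_{{\rm SO}(N)}=1+\frac{\Det M}{(x)_{(1^N)}}\;.
\end{equation}
This includes the mixed case and the range $\nB>N$ left open in \cite{ww}.
Part (c) of the theorem supplies a convergent integral for them as well.

For $\nB=0$ the first formula has the form found in \cite{bnsz,sw}, and
its constant for $Q=1$ is that of \cite{sw}. For $Q=N=\nF=2$, however,
Eq.~(5) of the arXiv version of \cite{sw} gives $1/320$, whereas
(\ref{special}) gives $1/240$. The latter value can be confirmed directly.
With the sources in the block $-$ set to zero, the term of top degree in
the ${\rm SU}(2)$ integral is $(\Det A_+)^2/12$. On the other side,
$(\Det M_+)^2=\Det(1+ZZ^\dagger)^2(\Det A_+)^2$, and
$\langle\Det(1+ZZ^\dagger)^2\rangle_2=20$.

\medskip\noindent{\bf The groups ${\rm G}_2$ and ${\rm Spin}(7)$.}
Let $\varphi$ be the invariant three-form of ${\rm G}_2\subset{\rm O}(7)$,
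or the invariant four-form of ${\rm Spin}(7)\subset{\rm O}(8)$, normalized
to unit length. Let $u$ be the exterior product of a basis of a maximal
isotropic subspace of $\C^7$ or $\C^8$, respectively, and let $*$ be the
Hodge star, scaled to be an isometry. For $V_{(k,k,k)}$ in seven
dimensions and $V_{(k,k,k,k)}$ in eight, take the span of the
${\rm O}(N)$-orbit of $u^{\otimes k}$. For $V_{(k,k,k,1)}$ in seven
dimensions, take that of $*u\otimes u^{\otimes(k-1)}$. These choices are
admissible: $*u$ is proportional to $u\wedge e$, with $e$ orthogonal to
the isotropic subspace, so all three tensors are traceless, and they are
highest weight vectors of ${\rm GL}(N)$ with the stated weights.
Abbreviate
\[
  [v]_\lambda=\frac{1}{(x)_\lambda}\,
  \big\langle\Pi_\lambda v,(M^\T)^{\otimes|\lambda|}\,\Pi_\lambda v
  \big\rangle\;,\qquad
  b_k=\Big(\frac72\Big)^k\binom{2k+3}{3}\;.
\]

\begin{proposition}
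The hadron factors of ${\rm G}_2\subset{\rm O}(7)$ and
${\rm Spin}(7)\subset{\rm O}(8)$ are
\begin{align*}
  \chi_{{\rm G}_2}&=1+\frac{\Det M}{(x)_{(1^7)}}+\sum_{k\ge1}b_k
  \Big([\varphi^{\otimes k}]_{(k,k,k)}
  +[*\varphi\otimes\varphi^{\otimes(k-1)}]_{(k,k,k,1)}\Big)\;,\\
  \chi_{{\rm Spin}(7)}&=1+\frac{\Det M}{(x)_{(1^8)}}
  +2\sum_{k\ge1}b_k\,[\varphi^{\otimes k}]_{(k,k,k,k)}\;.
\end{align*}
\end{proposition}

\begin{proof}
Let $H\subset{\rm SO}(N)$ be either group. The group ${\rm Spin}(N)$ acts
on ${\mathbb R}^8$ by a spin representation. It is transitive on the unit
sphere, and the stabilizer of a unit spinor $\eta$ projects isomorphically
onto $H$ \cite{harvey}. The kernel of the covering acts by $\pm1$, so
${\rm SO}(N)/H={\mathbb{RP}}^7$. The functions on this space decompose
into the spaces $W_k$ of traceless symmetric tensors of rank $2k$ over
$\C^8$, and
\[
  \dim W_k=\frac{2k+3}{3}\binom{2k+5}{5}\;.
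\]
The space $W_k$ contains the $2k$-th power of a highest weight spinor, of
weight $(k,k,k)$ or $(k,k,k,k)$, and Weyl's dimension formula shows that
it is irreducible. By Frobenius reciprocity the $W_k$ are the only
irreducible representations of ${\rm SO}(N)$ with $H$-invariant vectors,
and in each of them these form a line.

Identify $W_1$ isometrically with the three-forms, or with the four-forms
of the same duality as $\varphi$, so that $\varphi$ is the normalized
traceless part of $\eta\otimes\eta$. Then $W_k$ is the highest component
of $W_1^{\otimes k}$. For $k=0$ the corresponding representations of
${\rm O}(N)$ are the trivial one and the determinant. For $k\ge1$ and
$N=7$ they are $V_{(k,k,k)}=W_k$ and its isometric image $V_{(k,k,k,1)}$
under $*$ in the first factor. For $k\ge1$ and $N=8$ there is only
$V_{(k,k,k,k)}$. It is the sum of $W_k$ and its mirror image, which is
orthogonal to $\varphi^{\otimes k}$ and has no invariants. Its dimension
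is $2\dim W_k$.

It remains to normalize the projection $\varphi_k$ of
$\varphi^{\otimes k}$ onto $W_k$. On the unit sphere, the harmonic part of
$y\mapsto(\eta\cdot y)^j$ is the Gegenbauer polynomial
$C_j^{(3)}(\eta\cdot y)$ divided by its leading coefficient $2^j(3)_j/j!$,
where $(a)_j$ is the rising factorial. The squared norm of the traceless
part of $\eta^{\otimes j}$ is the value of this function at $y=\eta$.
Since $C_j^{(3)}(1)=(6)_j/j!$, it equals $(6)_j/(2^j(3)_j)$, which is
$7/8$ for $j=2$. Projecting $\eta^{\otimes2k}$ first onto
$W_1^{\otimes k}$ and then onto $W_k$, we find
\[
  \|\varphi_k\|^2=\Big(\frac87\Big)^k\frac{(6)_{2k}}{4^k(3)_{2k}}\;,
  \qquad \frac{\dim W_k}{\|\varphi_k\|^2}=b_k\;.
\]
Inserting $t=\varphi_k/\|\varphi_k\|$, and for $N=7$ also its image under
$*$, into (\ref{group}) finishes the proof.
\end{proof}

As a check, take ${\rm G}_2$ with one fermionic flavor. There is then no
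meson, $M=A$, and $x=7$. The cubic baryon has the coefficient
$b_1/(7)_{(1,1,1)}=35/210=1/3!$, as a direct expansion of the exponential
requires.

\section{Application to Finite Coupling}\label{coupling}

Consider a finite lattice with a compact gauge group, acting on the matter
fields through a subgroup of $G_N$. Let $h_\ell\in G_N$ be the matrix on
the link $\ell$. The sources $\psi_\ell$ and $\bar\psi_\ell$ are linear in
the fields at the two ends of $\ell$, and the hopping term is
$\sum_\ell\bar\psi_\ell h_\ell\psi_\ell$. In type A it contains both
directions of hopping. Let $\nu$ be any finite joint measure of the
$h_\ell$, for instance that of the pure gauge theory with Wilson's action
at any coupling. Give each link its own meson field, and form $S_\ell$ and
$M_\ell$ from it.

\begin{corollary}
For fermionic matter and every $N$,
\[
  \int d\nu\,\exp\sum_\ell\bar\psi_\ell h_\ell\psi_\ell
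  =\Big\langle\chi_\nu\,\exp\sum_\ell S_\ell\Big\rangle_N\;,
\]
where the average is over the independent mesons of all links, and
$\chi_\nu$ is the finite sum
\[
  \chi_\nu=\sum_{\{\lambda_\ell\}}\int d\nu\,\prod_\ell
  \frac{d_{\lambda_\ell}}{(x_N)_{\lambda_\ell}}\,
  \Tr\rho_{\lambda_\ell}\big(h_\ell M_\ell^\T\big)\;.
\]
If $\nu$ is gauge invariant, so is $\chi_\nu$.
\end{corollary}

\begin{proof}
Apply part (b) of the theorem to the point mass at $h_\ell$, using
$\rho_\lambda(h)\rho_\lambda(X)=\rho_\lambda(hX)$. The sums are finite
because the sources are nilpotent. Multiply over the links, substitute the
fields for the sources, and integrate against $\nu$. A simultaneous gauge
transformation of fields and links conjugates each $h_\ell M_\ell^\T$ by
an element of $G_N$, which gives the last claim.
\end{proof}

With bosonic matter the same computation can be made with part (a) or (c)
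in place of (b). When the gauge group is $G_N$ itself, the corollary is a
substitution rule: in the Fourier series of the Boltzmann weight, replace
$\rho_\lambda(h_\ell^{-1})$ by $\rho_\lambda(M_\ell^\T)/(x_N)_\lambda$.
For example, a single plaquette with weight
$\sum_\lambda w_\lambda\Tr\rho_\lambda\big((h_1h_2h_3h_4)^{-1}\big)$ has
\[
  \chi_\nu=\sum_\lambda\frac{w_\lambda}{(x_N)_\lambda^4}\,
  \Tr\big(\rho_\lambda(M_4^\T)\rho_\lambda(M_3^\T)
  \rho_\lambda(M_2^\T)\rho_\lambda(M_1^\T)\big)\;.
\]

Thus the gauge action can be included without auxiliary flavors, and for
fermions the meson manifold and its weight are the same as at infinite
coupling. On a general lattice the coefficients of $\chi_\nu$ are
expectation values in the pure gauge theory, which the transformation does
not compute. No claim is made here about their behavior in the continuum
limit.

\begin{thebibliography}{99}

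\bibitem{z96} M.R. Zirnbauer, Supersymmetry for systems with unitary
  disorder: circular ensembles, J. Phys. A {\bf 29} (1996) 7113.

\bibitem{z98} M.R. Zirnbauer, The color-flavor transformation and a new
  approach to quantum chaotic maps, arXiv:chao-dyn/9810016.

\bibitem{bnsz} J. Budczies, S. Nonnenmacher, Ya. Shnir and M.R. Zirnbauer,
  (1+1)-dimensional baryons from the ${\rm SU}(N)$ color-flavor
  transformation, arXiv:hep-lat/0112018.

\bibitem{sw} B. Schlittgen and T. Wettig, Color-flavor transformation for
  the special unitary group, arXiv:hep-lat/0111039.

\bibitem{ww} Y. Wei and T. Wettig, Bosonic color-flavor transformation for
  the special unitary group, arXiv:hep-lat/0411038.

\bibitem{fk} Y.V. Fyodorov and B.A. Khoruzhenko, A few remarks on
  colour-flavour transformations, truncations of random unitary matrices,
  Berezin reproducing kernels and Selberg type integrals,
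  arXiv:math-ph/0610045.

\bibitem{z21} M.R. Zirnbauer, Color-flavor transformation revisited,
  arXiv:2109.10272.

\bibitem{bz} J. Budczies and M.R. Zirnbauer, Howe duality for an induced
  model of lattice ${\rm U}(N)$ Yang-Mills theory, arXiv:math-ph/0305058.

\bibitem{dm} T. Diez and L. Miaskiwskyi, Expectation values of polynomials
  and moments on general compact Lie groups, arXiv:2203.11607.

\bibitem{gk} K.I. Gross and R.A. Kunze, Bessel functions and
  representation theory I, J. Funct. Anal. {\bf 22} (1976) 73.

\bibitem{kv} M. Kashiwara and M. Vergne, On the Segal-Shale-Weil
  representations and harmonic polynomials, Invent. Math. {\bf 44} (1978)
  1.

\bibitem{howe} R. Howe, Remarks on classical invariant theory, Trans.
  Amer. Math. Soc. {\bf 313} (1989) 539.

\bibitem{ibu} T. Ibukiyama, On differential operators on automorphic forms
  and invariant pluri-harmonic polynomials, Comment. Math. Univ. St. Pauli
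  {\bf 48} (1999) 103.

\bibitem{au} J. Arazy and H. Upmeier, Boundary measures for symmetric
  domains and integral formulas for the discrete Wallach points, Integral
  Equations Operator Theory {\bf 47} (2003) 375.

\bibitem{cm} B. Collins and S. Matsumoto, Weingarten calculus via
  orthogonality relations: new applications, ALEA {\bf 14} (2017) 631.

\bibitem{weyl} H. Weyl, {\it The Classical Groups} (Princeton University
  Press, 1939), Chapters V and VI.

\bibitem{koike} K. Koike, On the decomposition of tensor products of the
  representations of the classical groups, Adv. Math. {\bf 74} (1989) 57.

\bibitem{jucys} A.-A.A. Jucys, Symmetric polynomials and the center of the
  symmetric group ring, Rep. Math. Phys. {\bf 5} (1974) 107.

\bibitem{harvey} F.R. Harvey, {\it Spinors and Calibrations} (Academic
  Press, 1990).

\end{thebibliography}

\end{document}
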